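# Jump Size Estimation across a Set of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

We study how accurately the size of a jump can be estimated when its location cannot. A regression function on $[0,1]^d$, $d\ge2$, is the sum of an $s$-Hölder function and a positive constant $\gamma$ carried by an unknown Borel set $G$. The constant lies in a known compact range, and $G$ is only required to avoid a known cube. The design is random, with a positive $s$-Hölder density. The errors are i.i.d. with an unknown law of bounded scale, and need have no moments. We determine the minimax risk for $\gamma$, up to constants, as a function of the sample size $n$ and the volume $v$ of $G$. There are four regimes, and one estimator, which uses $s$ but not $v$, is optimal in all of them. For fixed volume, the rate $n^{-s/(2s+1)}$ of a known univariate change point is attained if and only if $s\ge(d-1)/2$, although $G$ has no uniformly consistent estimator. For shrinking volume, uniformly consistent estimation of $\gamma$ is possible if and only if $nv^2\to\infty$.

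AMS subject classifications: 62G08; 62G05; 62G20; 62C20.

Key words and phrases: nonparametric regression; change sets; jump size; minimax rates; isoperimetric inequality; U-statistics.

## 1. INTRODUCTION

This paper is about the size of a discontinuity in nonparametric regression. In many applications the size matters more than the location. For example, a rule of unknown form may grant a benefit to part of a population, and one wants to know the effect of the benefit. In an image, one may want the contrast of an object against a smooth background.

For a single covariate, the usual method is to locate the jump and then compare left and right smoothers there; see Müller [15], Wu and Chu [24] and Loader [13]. Grégoire and Hamrouni [7] carried this out for random designs and general errors. Their location estimate converges at rate $n^{-1}$, so their size estimate behaves as if the location were known [7, Corollary 3.2]. Porter and Yu [18] reached a similar conclusion for regression discontinuity designs.

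With several covariates the change point becomes the boundary of a set. For a known boundary, see Cattaneo *et al.* [4]. Chen and Gao [5] show that the integral of an $s$-smooth regression function over a known regular hypersurface has minimax rate $n^{-s/(2s+1)}$. Unknown boundaries can be estimated under smoothness, convexity or similar conditions (Korostelev and Tsybakov [11], Mammen and Tsybakov [14], Henneuse [9]). Gunsilius and Van Dijcke [8] prove consistency for jump sets and jump sizes when the jump set has finite surface measure. In all these works the location of the jump is either known or recoverable. The closest precursor of our approach is Müller and Stadtmüller [16], who estimate the sum of the squares of finitely many univariate jumps without locating them.

We ask what can be achieved with no assumption on the shape of the set. We keep the additive model of [7], a smooth function plus a constant jump, with identically distributed errors. The set $G$ carrying the jump may have infinitely many components or a boundary of positive measure, provided that it avoids a known reference cube. Such a set cannot be recovered from the data.

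The size of the jump nevertheless can be, and we find its minimax rate for every smoothness $s>0$, dimension $d\ge2$ and order of magnitude of the volume. For fixed volume the rate is

$$n^{-s/(2s+1)}\quad\text{if } s\ge\frac{d-1}{2},\qquad\qquad n^{-\frac{s(2d+1)}{d(2s+d+2)}}\quad\text{if } s<\frac{d-1}{2}.$$

In the first case, revealing $G$ would not improve the worst-case rate. In the second case the rate is faster than any rate attainable on a regular grid. When the volume shrinks, the least favourable set changes from a solid body to a cloud of small grains. To our knowledge, no rate for the jump size was previously known without geometric assumptions on the set.

The estimator rests on an isoperimetric alternative. Either the boundary of $G$ has large connected pieces, which can be found approximately, or it is so abundant that it need not be found. The jump is then measured from close pairs of observations, without deciding which pairs straddle the boundary.

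Several ingredients have a history. Close pairs in random designs are used for variance estimation by Robins *et al.* [19] and Shen *et al.* [20]. Connectedness is exploited for cluster detection in [2, 3], and characteristic functions for unlabelled mixtures in [10]. Our statistic imitates, without access to $G$, a partial linear estimate of the kind studied by Eubank and Speckman [6]. The lower bound combines moment matching, as in [23], with the classical smoothing property of the Radon transform [17].

Section 2 gives the model and the estimator, and Section 3 the main results. Section 4 discusses the assumptions and related questions. Sections 5 and 6 prove the upper and lower bounds.

## 2. THE MODEL AND SOME PRELIMINARIES

We observe i.i.d. pairs $(X_i,Y_i)$, $i=1,\dots,n$, with

$$Y_i=m(X_i)+\varepsilon_i,\qquad m=m_0+\gamma 1_G, \tag{1}$$

where $X_i$ has density $f$ on $\mathcal X=[0,1]^d$ and $d\ge2$. Fix $s>0$ and $L\ge4$. Let $H(s,L)$ be the class of functions whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, those of the highest order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Our assumptions are as follows.

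(A1) $f\in H(s,L)$ and $f\ge1/L$.

(A2) $m_0\in H(s,L)$ and $1/L\le\gamma\le L$.

(A3) The $\varepsilon_i$ are i.i.d., independent of the $X_i$, and $P(|\varepsilon_i|\le L)\ge3/4$.

(A4) $G$ is a Borel subset of $\mathcal X$ disjoint from $Q_0=[1-1/L,1]^d$.

Only $d$, $s$ and $L$ are known. The letters $c$ and $C$ denote positive constants depending on these three numbers alone, and the same convention applies to $O(\cdot)$, $\asymp$ and "$n$ large". We write $|\cdot|$ for volume, $\#$ for cardinality, and $g=1_G$. Define $r_n(v)=\max(r_1,r_2,r_3,r_4)$, where

$$
\begin{aligned}
r_1&=(nv^2)^{-1/2}, & r_2&=\big(nv^{1-1/d}\big)^{-s/(2s+1)},\\
r_3&=\big(n^{2+1/d}v^{1-1/d}\big)^{-s/(2s+d+2)},\quad & r_4&=\big(n^{2+2/d}v^{2}\big)^{-s/(2s+d+2)}.
\end{aligned}\tag{2}
$$

For $h\in\{1/2,1/4,\dots\}$, divide $\mathcal X$ into cubic *cells* of side $h$. A *block* is a cube of side $2h$ made of $2^d$ cells, and $\mathcal Q_h$ is the set of blocks. Two blocks are *adjacent* if they share a cell. This defines the *components* of a set of blocks. The *impurity* of a cube $Q$ is

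$$p(Q)=\min(|Q\cap G|,\,|Q\setminus G|)/|Q|.$$

To construct the estimator, take two disjoint subsamples whose sizes are independent Poisson variables of mean $n/3$. The data fail to suffice with probability at most $e^{-cn}$, and in that case we return $1$. Since $r_{n/3}\asymp r_n$, we may assume here and in Section 5 that we have two independent Poisson samples of mean size $n$, with $n$ large.

The construction uses an integer $M\ge2$ and positive constants $C_0,c_1,c_2$, all fixed in Section 5. Put $\omega=1/(4ML)$. A ratio with zero denominator is read as $1$.

A *trial volume* is a power of $1/2$ in $[n^{-1/2},1]$. Given a trial volume $v$, let $\ell$ be the largest power of $1/2$ with

$$\ell\le\min\{r_n(v)^{1/s},\ \max(n^{-1/d},v^{1+1/d})\},$$

and let $\delta$ be the smallest power of $1/2$ with $\delta\ge\max(\ell,C_0n^{-1/d})$.

*Step 1: screening.* For a cube $Q$, let $Z_Q$ be the modulus of the average of $e^{i\omega Y_j}$ over the points of the first sample in $Q$, or $0$ if there are none. Let $Z_0$ be this statistic for a fixed subcube of $Q_0$ of side $n^{-1/(2d)}$. A block $Q\in\mathcal Q_\delta$ is *flagged* if $Z_Q<Z_0-3c_1$.

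Put $B=\#\mathcal Q_\delta$ and $R_*=\lceil\log B\rceil$. For $R=1,\dots,R_*$, let $\mathfrak F_R$ be the family of subsets of $\mathcal Q_\delta$, including the empty one, whose components all have at least $R$ blocks. Choose $E_R\in\mathfrak F_R$ to maximize the number of flagged blocks minus the number of unflagged blocks. With $a_R=R^{-2}$ for $R<R_*$ and $a_{R_*}=1$, set

$$W_Q=B^{-1/2}+\sum_{R:\,Q\in E_R}a_R(\#E_R)^{-1/2}.$$

By the triangle inequality, $\sum_QW_Q^2\le16$.

*Step 2: close pairs.* For $q\in\mathcal Q_\ell$, let $\Pi_q(x,y)$ be the kernel of the orthogonal projection of $L^2(q)$ onto the polynomials of degree less than $s$, extended by zero outside $q\times q$. Define

$$K=\frac1\sigma\sum_{Q\in\mathcal Q_\delta}W_Q\sum_{q\in\mathcal Q_\ell,\ q\subset Q}\Pi_q,\qquad \sigma^2=\frac{\delta^d}{n}\Big(1+\frac1{n\ell^d}\Big).$$

From the second sample compute

$$T(t)=n^{-2}\sum_{i\ne j}K(X_i,X_j)\cos\big(t(Y_i-Y_j)\big).$$

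Define $T_0(t)$ in the same way from $K_0(x,y)=n\,1\{x,y\in Q_0,\ |x-y|\le n^{-1/d}\}$. Let $\hat\rho(t)$ be $T_0(t)/T_0(0)$ truncated to $[0.1,1]$.

*Step 3: measurement.* Let $\nu(z)=1-\cos\omega z$, and let $\mathcal V$ be the span of $\nu^M,\dots,\nu^{2M-1}$. For $F(z)=\sum_{j<2M}b_j\cos(j\omega z)$ in $\mathcal V$, put

$$\Lambda(F)=\sum_jb_j\,T(j\omega)/\hat\rho(j\omega),\qquad \|F\|=\sum_j|b_j|.$$

Let $\tilde\gamma$ be the point of $[1/L,L]$ at which $\nu$ is closest to $\Lambda(\nu^{M+1})/\Lambda(\nu^M)$. Both $\nu$ and $\nu'$ are positive on $[1/L,L]$. Hence there are unique $F_0,F_1\in\mathcal V$ whose Taylor polynomials of degree $M-1$ at $\tilde\gamma$ are $1$ and $z$, respectively, and $\|F_0\|+\|F_1\|\le C$. Let $\hat\gamma_v$ be $\Lambda(F_1)/\Lambda(F_0)$ truncated to $[1/L,L]$.

*Step 4: choice of the volume.* The trial volume $v$ is *accepted* if $\Lambda(\nu^M)\ge c_2/r_n(v)$. The estimator $\hat\gamma$ is $\hat\gamma_v$ for the largest accepted $v$, and $1$ if none is accepted.

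## 3. THE MAIN RESULTS

The central result bounds the risk in terms of the volume of $G$ alone.

**THEOREM 3.1.** *Under* (A1)–(A4),

$$E(\hat\gamma-\gamma)^2\le C\,r_n(|G|)^2 .$$

The bound is sharp, even when the design density and the error law are known.

**THEOREM 3.2.** *There are positive constants $v_0,c,C_1$ such that, for $n$ large and $n^{-1/2}\le v\le v_0$, every estimator $\check\gamma$ satisfies*

$$\sup E(\check\gamma-\gamma)^2\ge c\,r_n(v)^2 .$$

*The supremum is over the models satisfying* (A1)–(A4) *with $f\equiv1$, standard normal errors and $v\le|G|\le C_1v$.*

The proofs are deferred to Sections 5 and 6. Each term of (2) comes from a different least favourable set.

| Term | Least favourable set |
|---|---|
| $r_1$ | dust much finer than the spacing $n^{-1/d}$ of the design |
| $r_2$ | a known corner of the cube, cut off by a hyperplane |
| $r_3$ | the same corner, with its boundary randomly perturbed at scale $n^{-1/d}$ |
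| $r_4$ | randomly placed balls with radii of order $n^{-1/d}$ |

Let $\mathcal P(v)$ be the class of models satisfying (A1)–(A4) with $|G|\ge v$, and let $\mathcal R_n(v)$ be the minimax root mean squared error for $\gamma$ over $\mathcal P(v)$. Since $r_n$ is decreasing, the two theorems give

$$\mathcal R_n(v)\asymp r_n(v),\qquad n^{-1/2}\le v\le v_0. \tag{3}$$

**COROLLARY 3.1.** *For fixed $v\in(0,v_0]$, and with constants that may depend on $v$,*

$$\mathcal R_n(v)\asymp\begin{cases}n^{-s/(2s+1)}&\text{if } s\ge(d-1)/2,\\[2pt] n^{-s(2d+1)/(d(2s+d+2))}&\text{if } s<(d-1)/2.\end{cases}$$

*Proof of Corollary 3.1.* Here $r_1=o(r_2)$ and $r_4=o(r_3)$. The inequality $1/(2s+1)\le(2+1/d)/(2s+d+2)$ is equivalent to $2s\ge d-1$. ∎

The sets behind $r_2$ and $r_3$ are bounded by Lipschitz graphs. At fixed volume, therefore, arbitrary Borel sets give the same rate as Lipschitz ones.

**COROLLARY 3.2.** *Let $0<v_n\le v_0$. Then $\mathcal R_n(v_n)\to0$ if and only if $nv_n^2\to\infty$.*

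*Proof of Corollary 3.2.* If $nv_n^2\to\infty$, all four terms in (2) tend to zero. Otherwise there is $a\ge1$ with $v_n\le an^{-1/2}$ along a subsequence. Along it, $\mathcal R_n(v_n)\ge\mathcal R_n(an^{-1/2})\ge c/a$ eventually, by (3). ∎

The set itself cannot be recovered, however large the sample.

**PROPOSITION 3.1.** *For $0<v\le2^{-d-2}$, every $n$ and every estimator $\hat G$, we have $\sup_{\mathcal P(v)}E|\hat G\triangle G|\ge v$.*

*Proof of Proposition 3.1.* Divide $[0,1/2]^d$ into $k^d$ equal cubes and put each in $G$ independently with probability $\pi=2^{d+1}v\le1/2$. We call this the *dust prior*. As $k\to\infty$, $|G|\to2v$ in probability. The sample meets at most $n$ cubes. Given the data, every other cube still belongs to $G$ with probability $\pi$, so it contributes at least $\pi$ times its volume to the expected error. The Bayes risk is therefore at least $2v-o(1)$. ∎

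## 4. EXTENSIONS AND RELATED ISSUES

*Regular designs.* The random design is essential when $s<(d-1)/2$. Suppose that the design consists of the centres of $n=k^d$ equal cubes, and let $G=\{x_1\le b\}$ with $b=\lfloor k/2\rfloor/k$. Let $\zeta$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\eta=ck^{-s}$, the function

$$(1+\eta)1_G(x)-\eta\,\zeta\big(2k(b-x_1)\big)$$

satisfies (A2) and equals $1_G$ at every design point. No estimator can then improve on $n^{-s/d}$, even if $G$ is known. For $d=4$ and $s=1$ this is $n^{-1/4}$, whereas Corollary 3.1 gives $n^{-9/32}$.

*A known set.* Suppose that $G$ is known and has fixed volume, that $f\equiv1$, and that the errors are standard normal. Put $w=\sum_{q\in\mathcal Q_\ell}(g-\Pi_qg)1_q$ and $P=\sum_qp(q)|q|$. Lemma 5.1(a) gives $P\ge c\ell|G|$, and (9) gives $\int wg\ge cP$. Moreover $|w|\le C$, $\int|w|\le CP$ and $|\int wm_0|\le C\ell^sP$. So $n^{-1}\sum w(X_i)Y_i/\int wg$ attains the rate $n^{-s/(2s+1)}$ for every $s$ when $\ell\asymp n^{-1/(2s+1)}$. In this setting, ignorance of $G$ changes the worst-case rate exactly when $s<(d-1)/2$.

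*The reference cube.* Some condition like (A4) is necessary when the error law is unknown. Let $G$ be dust of density $1/2$ on all of $\mathcal X$. Let $\varepsilon'$ be standard normal and $\iota$ an independent fair Bernoulli variable. Jump $1$ with error $\varepsilon'+2\iota$ and jump $2$ with error $\varepsilon'+\iota$ become indistinguishable as the dust gets finer.

*Open questions.* Our proofs need a constant jump and, unlike [7], an error law that does not depend on the location. We do not treat unknown $s$ or derive a limit distribution. Step 1 is a finite combinatorial optimization, and we make no claim about its computational cost.

## 5. PROOF OF THEOREM 3.1

Until Section 5.5 the trial volume $v$ is fixed, and all bounds are uniform in $v$. Considering separately $v\ge n^{-1/4}$ and $v<n^{-1/4}$, we find $c_0=c_0(d,s)\in(0,1/d]$ such that, for $n$ large,

$$\ell\le\delta\le n^{-c_0},\qquad \delta^d\le Cv^2. \tag{4}$$

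Put $V=v\delta^{-d}$. Then $V\ge c\sqrt B$ and $B\ge n^{c_0}$. Let $\alpha=n^{-c_0\min(s,1)/2}$, and fix $M\ge2$ so that $\alpha^M\le1/n$.

Let $\chi$ be the characteristic function of the errors and $\rho=|\chi|^2$. By (A3),

$$|\chi(t)|\ge\tfrac34\cos\tfrac12-\tfrac14>0.4,\qquad |t|\le2M\omega. \tag{5}$$

### 5.1. An Isoperimetric Lemma

We use the Poincaré–Sobolev inequality [1, Chapter 3]. If $u$ has bounded variation and mean $\bar u$ on a cube of side $a$, then

$$\|u-\bar u\|_{d/(d-1)}\le C\,\mathrm{TV}(u),\qquad \|u-\bar u\|_1\le Ca\,\mathrm{TV}(u). \tag{6}$$

An *edge* is a pair of cells with a common face. If $u$ is constant on cells of side $h$, then $\mathrm{TV}(u)$ is $h^{d-1}$ times the sum of its absolute increments over edges.

Let $U$ be the set of $\delta$-cells of which $G$ occupies more than half. Let $\mathcal M$ be the set of blocks of $\mathcal Q_\delta$ containing both a cell of $U$ and a cell outside $U$. Each such block has $p(Q)\ge2^{-d-1}$. Let $\mathcal M_R$ be the union of the components of $\mathcal M$ having at least $R$ blocks.

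**LEMMA 5.1.** (a) *For any dyadic $\ell\le\delta\le1/2$ and $Q\in\mathcal Q_\delta$,*

$$\sum_{q\in\mathcal Q_\ell,\ q\subset Q}p(q)|q|\ge c\,(\ell/\delta)\,p(Q)|Q|.$$

(b) *If $|G|\ge v$, at least one of the following holds:*

(i) $\sum_{Q\in\mathcal Q_\delta}p(Q)\ge cV$;

(ii) $\#\mathcal M_R\ge cV/R^3$ *for some* $R<R_*$;

(iii) $\#\mathcal M_{R_*}\ge cV^{1-1/d}$.

*Proof of Lemma 5.1.* (a) Call the sum $P$, and let $u$ be the function equal on each $\ell$-cell of $Q$ to the average of $g$ there. The values of $u$ on two cells of a block $q$ differ by at most $2^dp(q)$. The integral of $|g-u|$ over a cell of $q$ is at most $2p(q)|q|$. Thus $\mathrm{TV}(u)\le CP/\ell$ and $\|g-u\|_{L^1(Q)}\le CP$. By (6),

$$p(Q)|Q|\le\|g-\bar u\|_{L^1(Q)}\le C(\delta/\ell)P.$$

(b) If a cell $e\notin U$ lies in a block $Q$, then $p(Q)|Q|\ge|e\cap G|$. So (i) holds when the cells outside $U$ carry at least half of the volume of $G$. Otherwise $\#U\ge V/2$. By (A4), at least $c\delta^{-d}\ge cV$ cells lie outside $U$.

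Consider an edge along which $1_U$ changes. The blocks containing both its cells belong to $\mathcal M$ and are pairwise adjacent. We assign the edge to their component.

For a component $\mathcal C$, keep the increments of $1_U$ on the edges assigned to $\mathcal C$ and set all other increments to zero. Any elementary square of four cells lies in one block, so the edges of that square along which $1_U$ changes are all assigned to the same component. The retained increments therefore sum to zero around every elementary square. Since these squares generate all cycles of the grid, the increments are those of an integer-valued function $u_{\mathcal C}$. (This use of elementary cycles follows Timár [21].)

Normalize $u_{\mathcal C}$ by an integer so that its mean lies in $[-1/2,1/2]$. At most $C\,\#\mathcal C$ edges are assigned to $\mathcal C$. By (6), $u_{\mathcal C}$ is therefore nonzero on at most $C(\#\mathcal C)^{d/(d-1)}$ cells. The function $1_U-\sum_{\mathcal C}u_{\mathcal C}$ is constant, so the supports of the $u_{\mathcal C}$ cover either $U$ or its complement. As $1<d/(d-1)\le2$,

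$$cV\le\sum_{\mathcal C}(\#\mathcal C)^{d/(d-1)}\le\sum_{R<R_*}R\,\#\mathcal M_R+(\#\mathcal M_{R_*})^{d/(d-1)}.$$

Since $\sum R^{-2}<\infty$, this gives (ii) or (iii). ∎

### 5.2. The Screening Weights

**LEMMA 5.2.** *The constants $c_1$ and $C_0$ can be chosen so that, if $|G|\ge v$, then with probability at least $1-C/n$,*

$$\Big(\sum_QW_Q\,p(Q)\Big)^2\ge c\,\delta^{-d}\min(\delta v^{1-1/d},v^2). \tag{7}$$

*Proof of Lemma 5.2.* It suffices to bound the left side below by $c\min(V^{1-1/d},V^2/B)$. In case (i) of Lemma 5.1 this follows from $W_Q\ge B^{-1/2}$. Assume therefore that (ii) or (iii) holds, and let $R_0$ be the corresponding index. It is not random.

Let $z_Q=|E(e^{i\omega Y}\mid X\in Q)|$. Since $f$ and $m_0$ vary by $o(1)$ on a block, we have, uniformly in $Q\in\mathcal Q_\delta$,

$$z_Q^2=\rho(\omega)\big\{1-2p(Q)(1-p(Q))\,\nu(\gamma)\big\}+o(1).$$

By (5) there are constants $c_1,p_1>0$ such that, for $n$ large, $z_Q\le|\chi(\omega)|-5c_1$ when $Q\in\mathcal M$, and $z_Q\ge|\chi(\omega)|-c_1$ when $p(Q)<p_1$.

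Call $Q$ *erratic* if $|Z_Q-z_Q|\ge c_1$. By Hoeffding's inequality, applied conditionally on the number of points in $Q$, this has probability at most $e_0=4\exp(-cC_0^d)$, with $c$ independent of $C_0$. Similarly, $Z_0$ is within $c_1$ of $|\chi(\omega)|$ except with probability $Ce^{-c\sqrt n}$. When it is, every unflagged block of $\mathcal M$ is erratic, and so is every flagged block with $p(Q)<p_1$.

The blocks split into $2^d$ classes of disjoint blocks, and disjoint blocks carry independent data. A fixed set of $j$ blocks therefore contains at least $j/4$ erratic ones with probability at most

$$2^j\,e_0^{\,j/2^{d+2}}. \tag{8}$$

Next we count the members of $\mathfrak F_R$ of size $j\ge Be^{-R}$. Choose one root in each component. There are at most $j/R$ roots, so the number of possible root sets is at most $(eBR/j)^{j/R}\le e^{3j}$. Given the roots, the set is determined by exploring it and recording, for each block found, which of its neighbours belong to it. This gives at most $e^{3j}2^{3^dj}$ sets.

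Every such set has $j\ge\max(R,Be^{-R})\ge\frac12\log B$. Also $\#\mathcal M_{R_0}\ge n^c$. Choose $C_0$ large and sum (8) over all these sets. With probability at least $1-C/n$, fewer than a quarter of the blocks are erratic in $\mathcal M_{R_0}$ and in every member of $\mathfrak F_{R_0}$ of size at least $Be^{-R_0}$. We work on this event and the event for $Z_0$, and write $R=R_0$ and $P_R=\sum_{Q\in E_R}p(Q)$.

Since $E_R\cup\mathcal M_R\in\mathfrak F_R$, the optimality of $E_R$ implies that at least half of the blocks of $\mathcal M_R\setminus E_R$ are unflagged, hence erratic. So $E_R$ contains at least half of $\mathcal M_R$, and $P_R\ge c\,\#\mathcal M_R$.

Comparison with the empty set shows that at least half of the blocks of $E_R$ are flagged. If $\#E_R\ge Be^{-R}$, at least a quarter of them thus have $p(Q)\ge p_1$, and $P_R\ge c\,\#E_R$. Whether or not $\#E_R\ge Be^{-R}$, we obtain

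$$\Big(\sum_QW_Qp(Q)\Big)^2\ge\frac{a_R^2P_R^2}{\#E_R}\ge c\,a_R^2\min\Big(\#\mathcal M_R,\ \frac{e^R(\#\mathcal M_R)^2}{B}\Big).$$

In case (iii), $e^R\ge B$ and the right side is at least $cV^{1-1/d}$. In case (ii) it is at least $c\min(VR^{-7},\,e^RR^{-10}V^2/B)$. This suffices because $R\le C\log V$. ∎

### 5.3. Signal and Bias

Put $D(x,y)=g(x)-g(y)$ and $\Delta(x,y)=m_0(x)-m_0(y)$. Let $\mu$ be the signed measure $K(x,y)f(x)f(y)\,dx\,dy$, and define the *signal*

$$A=\int D^2\,d\mu .$$

**LEMMA 5.3.** *For every $G$ and every first sample,*

(a) $n^{-1}\int\big(\int|K|\,dy\big)^2dx+n^{-2}\iint K^2\le C$;

(b) $\int D^2\,d|\mu|\le CA$ *and* $\big|\int D\Delta\,d\mu\big|\le C\ell^sA$.

*Moreover,*

(c) *if $|G|\ge v$, then $A\ge c/r_n(v)$ with probability at least $1-C/n$.*

*Proof of Lemma 5.3.* (a) Write $K=\sum_qw_q\Pi_q$, with $w_q\ge0$. Blocks overlap boundedly, so $\sum_qw_q^2|q|\le C\delta^d/\sigma^2$. Since $|\Pi_q|\le C/|q|$, the two integrals are at most $C\delta^d/\sigma^2$ and $C\delta^d/(\sigma^2\ell^d)$. The definition of $\sigma$ gives (a).

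(b) Fix $q$ and write $p=p(q)$. Replacing $g$ by $1-g$ if necessary, assume that $\int_qg=p|q|$. We claim that

$$\|g-\Pi_qg\|_{L^2(q)}^2\ge c\,p|q|. \tag{9}$$

Rescale $q$ to the unit cube. Since $\|\Pi_qg\|_2^2\le Cp^2$, the claim holds for $p$ below some constant $c'$. Suppose that it fails for $c'\le p\le1/2$. By compactness in the space of polynomials, a sequence of indicators with means in $[c',1/2]$ then converges in $L^2$ to a polynomial. That polynomial takes only the values $0$ and $1$, so it is constant, which is a contradiction.

Now $\iint\Pi_qD^2=2\|g-\Pi_qg\|_{L^2(q)}^2$ and $\iint|\Pi_q|D^2\le Cp|q|$. As $f\ge1/L$ and $f$ varies by $o(1)$ on $q$, summing over $q$ gives

$$A\asymp\sum_qw_q\,p(q)|q|,\qquad\int D^2d|\mu|\le CA. \tag{10}$$

By symmetry, the contribution of $q$ to $\int D\Delta\,d\mu$ has absolute value

$$2w_q\Big|\int_qg(x)f(x)\Big[\int_q\Pi_q(x,y)f(y)\big(m_0(x)-m_0(y)\big)dy\Big]dx\Big|.$$

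The function $y\mapsto f(y)(m_0(x)-m_0(y))$ is within $C\ell^s$ of its Taylor polynomial at $x$. That polynomial vanishes at $x$ and is reproduced by $\Pi_q$. Hence the bracket is $O(\ell^s)$, and (10) completes the proof of (b).

(c) Write $r=r_n(v)$. By (10), Lemma 5.1(a) and (7), with probability at least $1-C/n$,

$$A^2\ge c\,\frac{(\ell/\delta)^2}{1+(n\ell^d)^{-1}}\;n\min(\delta v^{1-1/d},v^2).$$

If $r^{1/s}\le n^{-1/d}$, then $\ell\asymp r^{1/s}$ and $\delta\asymp n^{-1/d}$. Since $r\ge\max(r_3,r_4)$,

$$A^2\ge c\,r^{(d+2)/s}\min\big(n^{2+1/d}v^{1-1/d},\,n^{2+2/d}v^2\big)\ge c\,r^{-2}.$$

Otherwise $\delta\asymp\ell$, $n\ell^d\ge c$ and $\ell\ge c\min(r^{1/s},v^{1+1/d})$. Since $r\ge\max(r_1,r_2)$,

$$A^2\ge c\min\big(nr^{1/s}v^{1-1/d},\,nv^2\big)\ge c\,r^{-2}.\qquad∎$$

### 5.4. Measuring the Jump

**LEMMA 5.4.** *For every $G$ satisfying* (A4), *there is a random variable $\Xi\ge1$ with $E\Xi^2\le C$ such that*

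$$cA-C\Xi\le\Lambda(\nu^M)\le C(A+\Xi),\qquad|\hat\gamma_v-\gamma|\le C\big(\ell^s+\min(1,\Xi/A)\big).$$

*Proof of Lemma 5.4.* Condition on the first sample. For a Poisson sample with intensity $nP$ and a bounded symmetric function $h$, the sum of $h$ over ordered pairs of distinct points has mean $n^2\iint h\,dP\,dP$ and variance

$$4n^3\int\Big(\int h\,dP\Big)^2dP+2n^2\iint h^2\,dP\,dP;$$

see [12, Chapter 12]. By Lemma 5.3(a),

$$ET(t)=\rho(t)\int\cos\big(t(\gamma D+\Delta)\big)d\mu,\qquad\operatorname{Var}T(t)\le C,$$

and, by the Cauchy–Schwarz inequality, $|\mu|$ has total mass at most $C\sqrt n$.

Similarly, $\operatorname{Var}T_0(t)\le C/n$ and $ET_0(0)\ge c$. Moreover $ET_0(t)/ET_0(0)=\rho(t)k(t)$, where $k(t)=\int\cos(t\Delta)\,d\mu_0$ and $\mu_0$ is the probability measure proportional to $K_0(x,y)f(x)f(y)\,dx\,dy$. By (4), $|\Delta|\le\alpha$ on the supports of $\mu$ and $\mu_0$ for $n$ large.

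For $|t|\le2M\omega$, (5) gives $\rho(t)k(t)\in[0.1,1]$. The event $T_0(0)<ET_0(0)/2$ has probability at most $C/n$, so $E(\hat\rho(t)-\rho(t)k(t))^2\le C/n$. Since $\hat\rho\ge0.1$ and $|ET(t)|\le C\sqrt n$, the variable

$$\Xi=1+\max_{0\le j<2M}\Big|\frac{T(j\omega)}{\hat\rho(j\omega)}-\frac1{k(j\omega)}\int\cos\big(j\omega(\gamma D+\Delta)\big)d\mu\Big|$$

satisfies $E\Xi^2\le C$.

For $F=\sum b_j\cos(j\omega\,\cdot)\in\mathcal V$, put $\tilde F=\sum b_jk(j\omega)^{-1}\cos(j\omega\,\cdot)$. The function $1/k$ is even, analytic and bounded by $2$ on the complex disc of radius $1/(2\alpha)$, and $k(0)=1$. Cauchy's estimates give, uniformly on $\mathbb R$,

$$\tilde F=F+\sum_{i=1}^{M-1}k_iF^{(2i)}+O(\alpha^{2M}\|F\|),\qquad|k_i|\le C\alpha^{2i}. \tag{11}$$

Every $F\in\mathcal V$ vanishes to order $2M$ at zero. Hence the pairs with $D=0$ contribute $O(\alpha^{2M}\sqrt n\,\|F\|)=O(\|F\|)$ to $\int\tilde F(\gamma D+\Delta)\,d\mu$. As $\tilde F$ is even, we obtain, simultaneously for all $F\in\mathcal V$,

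$$\Lambda(F)=\int_{\{D\ne0\}}\tilde F(\gamma+D\Delta)\,d\mu+O(\|F\|\,\Xi). \tag{12}$$

Only the pairs that straddle the boundary remain.

By (11), (12) and Lemma 5.3(b), $\Lambda(F)=AF(\gamma)+O(\|F\|(\alpha A+\Xi))$. Taking $F=\nu^M$ proves the first assertion. Put $\epsilon=\min(1,\Xi/A)$. Taking also $F=\nu^{M+1}$ gives

$$|\tilde\gamma-\gamma|\le C(\alpha+\epsilon).$$

Indeed, this follows by division when $\epsilon$ is below a small constant, and it is trivial otherwise.

By the definition of $F_0,F_1$ and by (11), for $|z-\gamma|\le\alpha$,

$$|\tilde F_0(z)-1|+|\tilde F_1(z)-z|\le C(|z-\tilde\gamma|+\alpha)^M\le C(\alpha^M+\epsilon).$$

Since $A\le C\sqrt n$, we have $A(\alpha^M+\epsilon)\le C\Xi$. Thus (12) yields

$$\Lambda(F_0)=A+O(\Xi),\qquad\Lambda(F_1)=\gamma A+\int D\Delta\,d\mu+O(\Xi).$$

When $\epsilon$ is below a small constant, division and Lemma 5.3(b) give the second assertion. Otherwise it holds because $\hat\gamma_v$ is bounded. ∎

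### 5.5. Conclusion of the Proof

We now index $A$ and $\Xi$ by the trial volume. If $v$ is accepted, Lemma 5.4 gives $A_v+\Xi_v\ge c/r_n(v)$. Since $\min(1,\Xi_v/A_v)\le2\Xi_v/(A_v+\Xi_v)$ and $\ell^s\le r_n(v)$, it follows that

$$|\hat\gamma_v-\gamma|\le C\,r_n(v)\,\Xi_v\quad\text{whenever $v$ is accepted.} \tag{13}$$

This holds whether or not $|G|\ge v$.

If $|G|<2n^{-1/2}$, then $r_n(|G|)\ge1/2$ and there is nothing to prove. Otherwise let $v_*$ be the largest trial volume not exceeding $|G|$. By Lemmas 5.3(c) and 5.4, with probability at least $1-C/n$ the statistic $\Lambda(\nu^M)$ computed at $v_*$ is at least $2c_2/r_n(v_*)-C\Xi_{v_*}$, for some constant $c_2>0$. This fixes $c_2$.

By Markov's inequality and $r_n(v_*)\ge n^{-1/2}$, the probability that $v_*$ is not accepted is at most $Cr_n(v_*)^2$. When it is accepted, the selected volume is at least $v_*$. By (13),

$$E(\hat\gamma-\gamma)^2\le Cr_n(v_*)^2+C\sum_{v\ge v_*}r_n(v)^2\le Cr_n(|G|)^2,$$

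because $r_n(v)/2\le r_n(2v)\le2^{-c}r_n(v)$. Bounded values of $n$ are covered by returning $1$ and enlarging $C$. ∎

## 6. PROOF OF THEOREM 3.2

Take $f\equiv1$ and standard normal errors, with density $\varphi$. We use Le Cam's method with two priors [22, Chapter 2]. Suppose that $\gamma$ is constant under each prior and that the two values differ by $\eta$. Suppose also that each prior gives mass $1-o(1)$ to the class, and that the two mixture laws of the sample are within $1/2$ in total variation. Then the minimax mean squared error is at least $c\eta^2$.

We treat the four terms of (2) in turn, with $v_0$ small.

### 6.1. The Terms $r_1$ and $r_2$

For $r_1$, take the dust prior of Proposition 3.1, $m_0=0$ and $\gamma\in\{1,1+\eta\}$. As $k\to\infty$, the probability that two design points share a cube tends to zero. The sample therefore converges in total variation to an i.i.d. sample in which $Y$ has conditional density $(1-\pi)\varphi(y)+\pi\varphi(y-\gamma)$ on $[0,1/2]^d$ and $\varphi(y)$ elsewhere. The $\chi^2$ divergence per observation between the two limits is at most $C\pi^2\eta^2$. So $\eta=cr_1$ is admissible.

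For $r_2$, define $b$ by $b^d/d!=2v$, and put $\Phi_0(x)=b-\sum_jx_j$ and $G=\{\Phi_0\ge0\}$. Let $h=r_2^{1/s}$ and $\eta=ch^s$. With $\zeta$ as in Section 4, compare the regression functions $1_G$ and $(1+\eta)1_G-\eta\zeta(\Phi_0/h)$. Both satisfy (A2), and they differ by at most $\eta$ on a set of volume at most $Chb^{d-1}$. The Kullback–Leibler divergence is at most $Cn\eta^2hv^{1-1/d}=Cc^2$, which is small for $c$ small.

### 6.2. Two Auxiliary Lemmas

**LEMMA 6.1.** *For each integer $J\ge1$, there are $\theta_0>0$ and a smooth function $\psi_\theta(z)$ on $[0,\theta_0]\times[0,\infty)$, equal to $\theta$ for $z\le1/4$ and to $0$ for $z\ge1$, such that*

$$\int_0^1\psi_\theta(z)^i\,z^j\,dz,\qquad1\le i\le J,\quad0\le j<J,$$

*do not depend on $\theta$.*

*Proof of Lemma 6.1.* Take $\psi_0\in C_c^\infty(1/4,1)$ equal to $e^z$ on $[1/2,3/4]$. Take a smooth $u_0$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. The $J^2$ functions $\psi_0^{i-1}z^j$ are linearly independent on $(1/2,3/4)$. So there are $u_1,\dots,u_{J^2}\in C_c^\infty(1/2,3/4)$ whose integrals against them form an invertible matrix. By the implicit function theorem, there are smooth functions $t_l(\theta)$, vanishing at $0$, for which $\psi_\theta=\psi_0+\theta u_0+\sum_lt_l(\theta)u_l$ has the required integrals. ∎

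**LEMMA 6.2.** *Let $0<\kappa\le1$. Let $\lambda(\xi_0,\xi')$ be a real function on $\mathbb R\times\mathbb R^{d-1}$, supported in $[-1,1]^d$ and bounded by $1$, with total variation in $\xi_0$ at most $1$ for every $\xi'$. Let $\Psi\in L^1\cap L^2(\mathbb R)$ have Fourier transform satisfying $|\hat\Psi(t)|\le\min(1,|t|^d)+\kappa^d$. Then*

$$\int_{[-1,1]^{d-1}}\int_{\mathbb R}\Big|\int\Psi\Big(\frac{w+\xi_0+\xi'\cdot u}{\kappa}\Big)\lambda(\xi)\,d\xi\Big|^2dw\,du\le C\kappa^{d+2}.$$

*Proof of Lemma 6.2.* By Plancherel's identity in $w$, the left side equals

$$\frac{\kappa^2}{2\pi}\int_{[-1,1]^{d-1}}\int_{\mathbb R}|\hat\Psi(\kappa t)|^2\,|\hat\lambda(t,tu)|^2\,dt\,du .$$

The range $|t|\le1$ contributes $O(\kappa^{2d+2})$. For $R\ge1$, we have $|e^{it/R}-1|\ge c$ when $R\le|t|\le2R$. Substituting $tu$ for $u$ and using Plancherel's identity again, we get

$$\iint_{R\le|t|\le2R}|\hat\lambda(t,tu)|^2dt\,du\le CR^{1-d}\int|\lambda(\xi_0+R^{-1},\xi')-\lambda(\xi_0,\xi')|^2d\xi\le CR^{-d}.$$

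Finally, the sum of $(\min(1,(\kappa R)^{2d})+\kappa^{2d})R^{-d}$ over $R=1,2,4,\dots$ is $O(\kappa^d)$. ∎

### 6.3. The Terms $r_3$ and $r_4$

In this section $\delta$ is a power of $1/2$ with $\delta\asymp n^{-1/d}$. Put $N=(nv)^{1-1/d}$ for $r_3$ and $N=nv^2$ for $r_4$. Let

$$\ell=\frac{\delta}{64}\,(N\delta^{2s})^{-1/(2s+d+2)},$$

so that $\ell^s\asymp r_3$ or $\ell^s\asymp r_4$, respectively. If $N\delta^{2s}<1$, replacing $2s+d+2$ by $2s+1$ or by $2s$ shows that $r_3\le Cr_2$ or $r_4\le Cr_1$, and Section 6.1 applies. We may therefore assume that $\kappa=\ell/\delta\le1/64$.

*The priors.* For a $\delta$-cell $a$ with centre $x_a$, write $z_a=(x-x_a)/\delta$. Attach to the cells independent vectors $\xi_a=(\xi_{a0},\dots,\xi_{ad})$, uniform on $[-c_*,c_*]^{d+1}$ for a small $c_*=c_*(d)$. Put $l_a(z)=\xi_{a0}+\sum_{j\ge1}\xi_{aj}z_j$. We take $G=\{\Phi\ge0\}$, with $\Phi$ defined as follows.

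For $r_3$, let $\beta$ be smooth, equal to $1$ on $[-1/2,1/2]^d$ and supported in $(-1,1)^d$. Set

$$\Phi(x)=\Phi_0(x)+\delta\sum_a\beta(z_a)\,l_a(z_a).$$

Here we call every cell *active* and put $\pi=1$. Since $\delta/b\to0$, we have $v\le|G|\le3v$ for $n$ large.

For $r_4$, each cell in $[0,1/2]^d$ is *active* independently with probability $\pi=Cv$. Set

$$\Phi(x)=\delta\big(1/16-|z_a|^2+l_a(z_a)\big)\quad\text{on an active cell }a,$$

and $\Phi=-\delta$ elsewhere. Then $G$ has one ball strictly inside each active cell. For suitable constants, $v\le|G|\le C_1v$ with probability tending to one.

In both cases (A4) holds. We call $\xi_a$, together with the activity of $a$, the *label* of $a$. Both constructions have the following properties.

(P1) On each cell, $\Phi$ depends only on the labels of that cell and of the cells touching it.

(P2) The shell $\{0\le\Phi\le\ell\}$ lies in the active cells among $N_0$ nonrandom cells, where $N_0\pi^2\le CN$.

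(P3) In each cell, the shell is covered by at most $2d$ nonrandom boxes. To each box corresponds a coordinate $j$ such that $|\partial\Phi/\partial x_j|\ge c$ throughout the box when the cell is active.

For (P3), take the whole cell and $j=1$ in the first case. In the second case $|z_a|^2\ge1/32$ on the shell, so the boxes $\{\pm z_{a,j}\ge(32d)^{-1/2}\}$ will do.

Take $\psi_\theta$ from Lemma 6.1 with $J\ge\max(d,d/s)$, and extend it by zero to $z<0$. With $\eta=c_3\ell^s$ and $c_3$ small, define

$$m_\theta=1_G+\eta\,\psi_\theta(\Phi/\ell)=(1+\eta\theta)1_G+\eta\,\big(\psi_\theta-\theta1_{[0,\infty)}\big)(\Phi/\ell).$$

The function $\psi_\theta-\theta1_{[0,\infty)}$ is smooth and vanishes on $(-\infty,1/4]$. On $G$, the derivatives of $\Phi$ of order $j\ge1$ are $O(\delta^{1-j})$. So the last term of the display has derivatives of order $j$ bounded by $C\eta\ell^{-j}$, for $0\le j\le\lceil s\rceil$. Thus (A2) holds with $\gamma=1+\eta\theta$, and $|m_\theta|\le2$.

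Let $I(\theta)$ be the Fisher information of the mixture law of the sample. We shall prove that

$$I(\theta)\le CN\eta^2\kappa^{d+2}. \tag{14}$$

The right side is at most $Cc_3^2$. The $L^2$ distance between the square roots of the mixture densities at $0$ and $\theta_0$ is at most $\frac12\int_0^{\theta_0}I(\theta)^{1/2}d\theta$. For $c_3$ small, (14) therefore completes the proof.

*Reduction to one observation.* The score of the mixture is the conditional expectation, given the sample, of $\sum_iS_i$, where $S_i=\varepsilon_i\,\partial_\theta m_\theta(X_i)$. Let $S_i'$ be the conditional expectation of $S_i$ given the sample and the labels of all cells except the one containing $X_i$. By the tower property and Jensen's inequality, $I(\theta)\le E(\sum_iS_i')^2$.

Measure the distance between cells in the maximum norm, in units of $\delta$. By (P1) and Bayes' formula, $S_i'$ depends only on the design, the errors of the points in cells within distance $1$, and the labels within distance $2$. Given the design, the $S_i'$ are centred, and two of them are independent when their cells are more than $4$ apart. Hence

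$$I(\theta)\le\sum_iE\big(N_iS_i'^2\big), \tag{15}$$

where $N_i$ is the number of design points in cells within distance $4$ of the cell of $X_i$.

Fix $i$ and one of the $N_0$ cells $a$ of (P2); elsewhere $S_i'=0$. Let $\mathcal F$ be generated by the other $n-1$ observations and the labels of the other cells. Let $\lambda(\xi)$ be the conditional subdensity, given $\mathcal F$, of $\xi_a$ on the event that $a$ is active.

The conditional law of the label of $a$ is its prior, multiplied by the factors $\exp(Y_km_\theta(X_k)-m_\theta(X_k)^2/2)$ of the nearby observations $k\ne i$ and then normalized. Each factor lies between $e^{-2|Y_k|-2}$ and $e^{2|Y_k|}$. Its total variation in $\xi_0$ is at most $e^{C(1+|Y_k|)}$, because $\Phi(X_k)$ is affine in $\xi_0$ and $1_{[0,\infty)}+\eta\psi_\theta$ has bounded variation. Consequently $\lambda$ and its total variation in $\xi_0$ are both at most $\pi\Gamma$, where

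$$\Gamma=\exp\Big(C+C\sum_k(1+|Y_k|)\Big)$$

and the sum runs over the observations $k\ne i$ in cells within distance $4$ of $a$. Also $N_i\le\Gamma$ when $X_i\in a$. Since $|Y_k|\le2+|\varepsilon_k|$, we have $E\Gamma^3\le C(1+C\delta^d)^n\le C$.

Given $\mathcal F$, the pair $(X_i,Y_i)$ has a density $\bar p(x,y)\ge\varphi(y)e^{-2|y|-2}$. On $\{X_i\in a\}$ we have $S_i'=\Upsilon(X_i,Y_i)/\bar p(X_i,Y_i)$, where

$$\Upsilon(x,y)=\int\Psi_y\big(\Phi(x)/\ell\big)\lambda(\xi)\,d\xi,\qquad\Psi_y(z)=1_{[0,1]}(z)\,\partial_\theta\big[\varphi(y-1-\eta\psi_\theta(z))\big].$$

Therefore

$$E\big(S_i'^2\,1\{X_i\in a\}\mid\mathcal F\big)\le\int\frac{e^{2|y|+2}}{\varphi(y)}\int_a\Upsilon(x,y)^2\,dx\,dy. \tag{16}$$

*The smoothing estimate.* Put $H(y)=\varphi(y)e^{C(1+|y|)}$. Taylor's formula gives, on $[0,1]$,

$$\Psi_y=\sum_{k=1}^J\frac{(-\eta)^k}{k!}\varphi^{(k)}(y-1)\,\partial_\theta(\psi_\theta^k)+O\big(\eta^{J+1}H(y)\big).$$

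By Lemma 6.1, each $\partial_\theta(\psi_\theta^k)$ has vanishing moments of all orders below $J$. Also $\eta^J\le\ell^d\le\kappa^d$. Hence

$$|\hat\Psi_y(t)|\le C\eta H(y)\big(\min(1,|t|^d)+\kappa^d\big).$$

The function $\Upsilon(\cdot,y)$ vanishes on $a$ outside the boxes of (P3). Consider one box, with its coordinate $j$, and fix $\xi_j$. Let $u$ and $\xi'$ collect the coordinates of $z_a$ and $\xi$ with indices in $\{1,\dots,d\}\setminus\{j\}$. On the box,

$$\Phi(x)/\ell=(w+\xi_0+\xi'\cdot u)/\kappa,$$

where $w$ depends on $z_a$, $\xi_j$ and $\mathcal F$, but not on $(\xi_0,\xi')$. By (P3), the map $z_a\mapsto(w,u)$ is injective with Jacobian bounded away from zero. Apply the Cauchy–Schwarz inequality in $\xi_j$, change variables, and use Lemma 6.2. Summing over the boxes gives

$$\int_a\Upsilon(x,y)^2dx\le C\delta^d\,\pi^2\Gamma^2\,\eta^2H(y)^2\,\kappa^{d+2}.$$

Insert this in (16), multiply by $\Gamma$ and take expectations. Summing over the $n$ observations and the $N_0$ cells, we obtain from (15)

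$$I(\theta)\le C\,n\delta^d\,N_0\pi^2\,\eta^2\kappa^{d+2}.$$

Since $n\delta^d\le C$, (P2) gives (14). ∎

## REFERENCES

1. L. Ambrosio, N. Fusco, and D. Pallara, "Functions of Bounded Variation and Free Discontinuity Problems," Oxford Univ. Press, Oxford, 2000.
2. E. Arias-Castro, E. J. Candès, and A. Durand, Detection of an anomalous cluster in a network, *Ann. Statist.* **39** (2011), 278–304.
3. E. Arias-Castro and G. R. Grimmett, Cluster detection in networks using percolation, *Bernoulli* **19** (2013), 676–719.
4. M. D. Cattaneo, R. Titiunik, and R. Yu, Boundary discontinuity designs: Theory and practice, arXiv:2511.06474.
5. X. Chen and W. Y. Gao, Thin sets are not equally thin: Minimax learning of submanifold integrals, arXiv:2507.12673.
6. R. L. Eubank and P. L. Speckman, Nonparametric estimation of functions with jump discontinuities, *in* "Change-Point Problems," Institute of Mathematical Statistics, Hayward, CA, 1994.
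7. G. Grégoire and Z. Hamrouni, Change point estimation by local linear smoothing, *J. Multivariate Anal.* **83** (2002), 56–83.
8. F. Gunsilius and D. Van Dijcke, Free discontinuity regression: With an application to the economic effects of internet shutdowns, arXiv:2309.14630.
9. H. Henneuse, A geometric approach for multivariate jumps detection, arXiv:2410.03231.
10. J. Jin and T. T. Cai, Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons, *J. Amer. Statist. Assoc.* **102** (2007), 495–506.
11. A. P. Korostelev and A. B. Tsybakov, "Minimax Theory of Image Reconstruction," Springer, New York, 1993.
12. G. Last and M. Penrose, "Lectures on the Poisson Process," Cambridge Univ. Press, Cambridge, 2017.
13. C. R. Loader, Change point estimation using nonparametric regression, *Ann. Statist.* **24** (1996), 1667–1678.
14. E. Mammen and A. B. Tsybakov, Asymptotical minimax recovery of sets with smooth boundaries, *Ann. Statist.* **23** (1995), 502–524.
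15. H. G. Müller, Change-points in nonparametric regression analysis, *Ann. Statist.* **20** (1992), 737–761.
16. H. G. Müller and U. Stadtmüller, Discontinuous versus smooth regression, *Ann. Statist.* **27** (1999), 299–337.
17. F. Natterer, "The Mathematics of Computerized Tomography," Teubner, Stuttgart, 1986.
18. J. Porter and P. Yu, Regression discontinuity designs with unknown discontinuity points: Testing and estimation, *J. Econometrics* **189** (2015), 132–147.
19. J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, *in* "Probability and Statistics: Essays in Honor of David A. Freedman," pp. 335–421, Institute of Mathematical Statistics, 2008.
20. Y. Shen, C. Gao, D. Witten, and F. Han, Optimal estimation of variance in nonparametric regression with random design, *Ann. Statist.* **48** (2020), 3589–3618.
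21. Á. Timár, Boundary-connectivity via graph theory, *Proc. Amer. Math. Soc.* **141** (2013), 475–480.
22. A. B. Tsybakov, "Introduction to Nonparametric Estimation," Springer, New York, 2009.
23. L. Wang, L. D. Brown, T. T. Cai, and M. Levine, Effect of mean on variance function estimation in nonparametric regression, *Ann. Statist.* **36** (2008), 646–664.
24. J. S. Wu and C. K. Chu, Kernel-type estimators of jump points and values of a regression function, *Ann. Statist.* **21** (1993), 1545–1566.
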